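# Randomized Higher-Order Methods for Geodesically Convex Optimization Attain the Euclidean Oracle Rates under Nonnegative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alpha-Procrustes (AP) geometries on symmetric positive definite matrices have nonnegative sectional curvature, but for $\alpha\ne0$ their curvature is unbounded above. We show that large positive curvature does not increase the randomized oracle complexity of geodesically convex optimization beyond the Euclidean rates, at any order of smoothness.

Let $f$ be geodesically convex, with $L$-Lipschitz $p$-th derivative, on a compact geodesically convex subset of a nonnegatively curved manifold. Let $R$ bound the initial distance to a minimizer. We give a randomized method that reaches expected error $\varepsilon$ with an expected number $O_p\big(1+(LR^{p+1}/\varepsilon)^{2/(3p+1)}\big)$ of derivative evaluations. The constant depends only on $p$, and the bound matches the Euclidean lower bound for randomized methods up to a logarithm. In particular, second-order information gives the rate $T^{-7/2}$.

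The same theorem covers inexact Hessians and known Lipschitz convex terms, and it extends to curvature bounded below at the price of an explicit factor. In the AP geometry, smoothness can be measured on the Procrustes factor, and the bound has no further dependence on the conditioning of the minimizer. These rates count oracle calls. The method also takes oracle-free geometric steps, whose number we bound separately.

## 1 Introduction

Covariance estimation, metric learning and Gaussian variational inference all require optimization over the set $\mathrm{Sym}_{++}(n)$ of symmetric positive definite (SPD) matrices. Riemannian methods for these problems start from a choice of metric. The Alpha-Procrustes (AP) family [1] contains the Bures–Wasserstein (BW) metric [2, 3] at $\alpha=1/2$ and is an alternative to the affine-invariant (AI) metric.

Zhou, Yano and Sugiyama [4] give two reasons to use this family. The metric with $\alpha=1$ is uniformly equivalent to the Frobenius metric, and every AP metric has nonnegative sectional curvature. The second property removes the curvature factor from the rate of steepest descent, since that factor involves only a *lower* curvature bound [5]. Their second-order guarantee, for the trust-region method, is local.

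It is natural to ask whether nonnegative curvature is equally harmless for the fastest global methods. In Euclidean space, derivatives up to order $p$ give error $O(T^{-(3p+1)/2})$ after $T$ queries [6–9], and this exponent is optimal [10, 11]. These methods rest on proximal steps, whose Riemannian analysis uses convexity of the squared distance and hence an *upper* curvature bound. For $\alpha\ne0$, the AP curvature blows up when two eigenvalues of $P^{2\alpha}$ tend to zero [2]. An upper bound is therefore unavailable in the ill-conditioned regime that motivates [4].

Most work on Riemannian acceleration concerns first-order methods under two-sided curvature bounds or on Hadamard manifolds [12–15]. A lower bound suffices in continuous time [16]. Park et al. [17] obtain partial acceleration without an upper bound, under a stronger notion of convexity, and accelerated first-order schemes have been developed for Wasserstein space [18–20]. For higher orders, [21, 22] treat stationarity in nonconvex problems. The closest result is that of Han [23], who gives a higher-order implementation of the proximal scheme of [14]. Its analysis uses the strong convexity of the squared distance in nonpositive curvature. We know of no earlier method of order $p\ge2$ with the optimal exponent and constants free of an upper curvature bound.

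Our contributions are the following.

1. We prove one convergence theorem for geodesically convex functions on compact geodesically convex sets (Theorem 7). Suppose a query at $a$ predicts the gradient at $x$ within $\varphi(d(a,x))$, where $\varphi$ grows at most like a power. In nonnegative curvature, $O(T)$ expected queries give expected error
$$O\big(R\,T^{-1/2}\varphi(R\,T^{-3/2})\big).$$
There is no logarithmic loss and no dependence on the dimension or on an upper curvature bound.

2. We deduce the Euclidean rates for every order $p$ and for inexact Hessians (Section 5.1). Under quadratic growth with constant $\mu$, a second-order method reaches distance $\varepsilon$ from the minimizer with probability $2/3$ using $O\big(1+(LR/\mu)^{2/7}+\log\log(e+\mu/(L\varepsilon))\big)$ queries (Corollary 8).

3. For the AP geometry, we construct gradient models from Euclidean derivatives in the Procrustes factor (Theorem 9). On spectral intervals, all geometric steps have a closed form (Proposition 3).

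The method replaces the proximal step by the gradient flow, which satisfies a variational inequality in any curvature (compare [24]). Following a Taylor model of the flow introduces a bias, which we cancel by rare random corrections. Momentum is generated by reflecting a trailing point through the iterate. This dissipates enough of a potential function to pay for all the Taylor models used.

Several ingredients have Euclidean precedents: prescribed step sizes with amortized inner costs [8], oracle-free inner steps [25], control variates with a geometric stopping time [26], and potentials built from differences of squared distances [27].

Section 2 introduces the geometric steps and Section 3 the oracle. Section 4 analyzes the randomized flow, and Section 5 proves the main theorem. Section 6 applies it to the AP geometry. Two geometric proofs are given in the appendices.

## 2 Step Maps and the Alpha-Procrustes Geometry

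Let $\mathcal M$ be a connected Riemannian manifold, not necessarily complete, with sectional curvature at least $-K$, where $K\ge0$. Let $\mathcal X\subset\mathcal M$ be nonempty, compact and *geodesically convex*: any two of its points are joined by a minimizing geodesic that lies in $\mathcal X$.

We write $\operatorname{Log}_xz$ for the initial velocity of such a geodesic from $x$ to $z$, parametrized on $[0,1]$. If there are several, inequalities are meant for every choice, and algorithms use a fixed choice. For a positive $D\ge\operatorname{diam}\mathcal X$, set
$$\zeta=\sqrt K D\coth(\sqrt KD)\quad(K>0),\qquad \zeta=1\quad(K=0).$$

### 2.1 Step maps under a lower curvature bound

For $v,\ell\in T_x\mathcal M$, let $d_K(v,\ell)$ be the distance between their exponential images in the simply connected space of constant curvature $-K$. In particular, $d_0(v,\ell)=\|v-\ell\|$.

**Definition 1 (Step map).** A step map assigns to each $x\in\mathcal X$ and $v\in T_x\mathcal M$ a point $\mathcal E_x(v)\in\mathcal X$ such that
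$$d(\mathcal E_x(v),z)\le d_K(v,\operatorname{Log}_xz)\qquad\text{for all }z\in\mathcal X.\tag{1}$$

A step map is a substitute for the exponential map that never leaves $\mathcal X$.

**Proposition 1 (Existence).** *Every set $\mathcal X$ as above has a step map.*

This follows from the gradient exponential map of Perelman and Petrunin; see Appendix A. Fix a step map. By (1), we have $\mathcal E_x(\operatorname{Log}_xz)=z$ and $d(x,\mathcal E_x(v))\le\|v\|$. Lemma 5 of [5] states that $d_K(v,\ell)^2\le\|\ell\|^2-2\langle v,\ell\rangle+\zeta\|v\|^2$ whenever $\|\ell\|\le D$. Hence
$$d^2(\mathcal E_x(v),z)\le d^2(x,z)-2\langle v,\operatorname{Log}_xz\rangle+\zeta\|v\|^2.\tag{2}$$

**Lemma 2 (Reflection of a trailing point).** *Let $x,b\in\mathcal X$, $\delta=d(x,b)$ and $\theta\in[0,1]$, with $\sqrt K\theta\delta\le1$. Put*
$$\beta=\theta\operatorname{Log}_xb,\qquad b'=\mathcal E_x(\beta),\qquad y=\mathcal E_x(-\beta).$$
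*Then, for every $z\in\mathcal X$,*
$$d^2(b',z)\ge(1-\theta)d^2(x,z)+\theta d^2(b,z)-\zeta\theta(1-\theta)\delta^2,\tag{3}$$
$$d^2(y,z)+d^2(b',z)\le2d^2(x,z)+2\zeta\theta^2\delta^2,\tag{4}$$
$$\tfrac19d^2(y,z)+d^2(b',z)\le2d^2(x,z)+2\theta^2\delta^2.\tag{5}$$

*Proof.* The point $b'$ lies at parameter $\theta$ on the geodesic from $x$ to $b$. If $u$ is the velocity there, then $x=\mathcal E_{b'}(-\theta u)$ and $b=\mathcal E_{b'}((1-\theta)u)$. Applying (2) to both points and adding with weights $1-\theta$ and $\theta$ gives (3). Adding (2) for $v=\pm\beta$ gives (4), which implies (5) when $K=0$.

For $K>0$, rescale so that $K=1$. Put $a=\|\beta\|\le1$, $c=d(x,z)$ and $d_\pm=d_1(\pm\beta,\operatorname{Log}_xz)$. Both $d_\pm$ lie in $[|a-c|,a+c]$. By (1), it suffices to show
$$\tfrac19d_-^2\le(a-c)^2+\big((a+c)^2-d_+^2\big).$$
If $c\ge2a$, this follows from $d_-\le a+c\le3(c-a)$.

If $c<2a$, then $a+c\le3$, and the hyperbolic cosine law gives
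$$\cosh d_--\cosh(a-c)=\cosh(a+c)-\cosh d_+.$$
The derivative of $s\mapsto\cosh\sqrt s$ lies in $[\frac12,2]$ on $[0,9]$. Therefore $d_-^2-(a-c)^2\le4\big((a+c)^2-d_+^2\big)$, which proves the claim. ∎

### 2.2 A closed form under the AP metric

We recall the facts that we need from [1, 3, 4]. For $\alpha\neq0$, the AP metric $g^{(\alpha)}$ is the metric for which
$$\pi_\alpha:\mathrm{GL}(n)\to\mathrm{Sym}_{++}(n),\qquad\pi_\alpha(U)=(\alpha^2UU^\top)^{1/(2\alpha)},$$
is a Riemannian submersion from the Frobenius metric. Its curvature is nonnegative, so $K=0$ and $\zeta=1$.

The horizontal lift at $U$ of a tangent vector $X$ at $P=\pi_\alpha(U)$ is $Y_XU$, where $Y_X$ is symmetric. In the notation of [4], $Y_X=\mathcal L_{P,\alpha}(2\alpha X)$, and it is computed entrywise in an eigenbasis of $P$.

Any two points $P,Q$ are joined by a unique minimizing geodesic. It is the image of the horizontal segment from $U\in\pi_\alpha^{-1}(P)$ to the nearest point $U'\in\pi_\alpha^{-1}(Q)$. Moreover,
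$$d^{(\alpha)}(P,Q)=\|U-U'\|_F=|\alpha|^{-1}d_{\rm BW}(P^{2\alpha},Q^{2\alpha}),$$
where $d_{\rm BW}^2(S,Z)=\operatorname{tr}\big(S+Z-2(S^{1/2}ZS^{1/2})^{1/2}\big)$.

For $0<s_-<s_+$, let $\operatorname{clip}$ replace each eigenvalue of a symmetric matrix by the nearest point of $[s_-,s_+]$.

**Proposition 3 (Step map on a spectral interval).** *The set $\mathcal X=\{P:s_-I\preceq P^{2\alpha}\preceq s_+I\}$ is geodesically convex under $g^{(\alpha)}$. It has the step map*
$$\mathcal E_P(X)=\Big(\operatorname{clip}\big((I+Y_X)P^{2\alpha}(I+Y_X)\big)\Big)^{1/(2\alpha)}.$$

Eigenvalue clipping has been used in the BW geometry in [28, 29]. Appendix B proves the version needed here.

## 3 Local Models of the Gradient

Let $f:\mathcal X\to\mathbb R$ have a bounded subgradient field. That is, there are vectors $G(x)\in T_x\mathcal M$ with
$$f(z)\ge f(x)+\langle G(x),\operatorname{Log}_xz\rangle,\qquad\|G(x)\|\le\Lambda\qquad(x,z\in\mathcal X).\tag{6}$$
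A geodesically convex $C^1$ function satisfies (6) with $G=\operatorname{grad}f$. Under (6), $f$ is Lipschitz and has a minimizer $x^\star\in\mathcal X$. We write $f^\star=f(x^\star)$.

**Definition 2 (Model oracle).** A *modulus of order $p\ge1$* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that $\varphi(sr)\le s^p\varphi(r)$ for all $s\ge1$. A *model oracle* with modulus $\varphi$ answers a query $a\in\mathcal X$ with a vector field $m_a$ on $\mathcal X$ satisfying
$$m_a(a)=G(a),\qquad\|m_a(x)-G(x)\|\le\varphi(d(a,x))\quad(x\in\mathcal X).$$

Evaluating a field that has already been returned costs no further query.

**Proposition 4 (Models from derivatives).** *Let $p\ge1$ be an integer and $G=\operatorname{grad}f$. In each of the following cases, the derivatives of $f$ at $a$ up to order $p$ yield a model with the stated modulus.*

1. *The covariant derivative $\nabla^pf$ is $L$-Lipschitz under parallel transport along geodesics in $\mathcal X$. Then $\varphi(r)=Lr^p/p!$.*
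2. *The manifold $\mathcal M$ is complete, $f\in C^{p+1}(\mathcal M)$, and $|(f\circ\gamma)^{(p+1)}|\le L$ for every unit-speed geodesic $\gamma$. Then $\varphi(r)=10p^2Lr^p$.*
3. *The metric is $g^{(\alpha)}$, $f$ is $C^{p+1}$ near $\mathcal X$, and $F=f\circ\pi_\alpha$ satisfies $\|\mathrm D^{p+1}F\|\le L$ on $\pi_\alpha^{-1}(\mathcal X)$. Then $\varphi(r)=Lr^p/p!$.*

*Proof.* In case 1, put $\ell=\operatorname{Log}_ax$. Let $m_a(x)$ be the parallel transport to $x$ of $\sum_{i<p}\frac1{i!}\nabla^i\operatorname{grad}f(a)[\ell,\dots,\ell]$. The bound is Taylor's formula in a parallel frame.

In case 2, choose any $\tilde f$ that has the same $p$-jet at $a$ and satisfies the same bound along geodesics. Put $m_a=\operatorname{grad}\tilde f$ and $u=f-\tilde f$. Then $|u|\le2L\,d(a,\cdot)^{p+1}/(p+1)!$.

Let $r=d(a,x)>0$, and let $\gamma$ be a unit-speed geodesic from $x$. On $[0,r]$, the degree-$p$ Taylor polynomial of $u\circ\gamma$ at $0$ is bounded in absolute value by
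$$2L(2^{p+1}+1)r^{p+1}/(p+1)!\le5Lr^{p+1}.$$
Markov's polynomial inequality gives $|(u\circ\gamma)'(0)|\le10p^2Lr^p$.

In case 3, take $U,U'$ as in Section 2.2 and put
$$m_P(Q)=\mathrm D\pi_\alpha(U')\Big[\sum_{i<p}\tfrac1{i!}\mathrm D^i\nabla F(U)[U'-U]^i\Big].$$
We have $\operatorname{grad}f(Q)=\mathrm D\pi_\alpha(U')[\nabla F(U')]$, and $\mathrm D\pi_\alpha$ has norm one. The segment $[U,U']$ lies in $\pi_\alpha^{-1}(\mathcal X)$, so the Euclidean Taylor formula gives the bound. ∎

Case 1 is the usual assumption, but it carries some curvature information. For $p=2$, the Ricci identity shows that it bounds the curvature tensor applied to $\operatorname{grad}f$. Cases 2 and 3 involve only derivatives along geodesics and in the factor, respectively. The model in case 2 is not explicit.

A known function satisfying (6) can be added to $f$ without changing the modulus, by adding its subgradient field to both $G$ and $m_a$.

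## 4 Randomized Approximation of the Gradient Flow

We now construct the inner routine. It follows the current model in small steps and replaces the model when it has moved too far from the query point. Occasional corrections make every step unbiased.

**Algorithm 1: $\mathrm{Flow}(y,r)$.** Given $y\in\mathcal X$ and $r>0$, set
$$\omega=\frac r{48\sqrt\zeta},\qquad\lambda=\lambda(r)=\frac{\omega}{\varphi(r)},\qquad J=4+\Big\lceil\frac{\Lambda^2}{\varphi(r)^2}\Big\rceil,\qquad h=\frac\lambda J.$$
Independently of all other choices, draw $\tau$ with $\mathbb P(\tau=i)=J^i/(J+1)^{i+1}$ for $i\ge0$. Set $X_0=y$ and set a clock to $j=1$. For $i=0,\dots,\tau-1$:

1. If $j=1$ or $d(a,X_i)>r(J/j)^{1/(2p)}$, set $a=X_i$ and query $m_a$.
2. Draw $\xi_i\in\{0,1\}$ with $\mathbb P(\xi_i=1)=q_j:=(jJ)^{-1/2}$. If $\xi_i=1$, query $G(X_i)$. Set
$$v_i=-h\,m_a(X_i)-\frac{h\xi_i}{q_j}\big(G(X_i)-m_a(X_i)\big),\qquad X_{i+1}=\mathcal E_{X_i}(v_i).$$
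3. If $\xi_i=1$ or $j=J$, reset $j=1$. Otherwise increase $j$ by one.

Return $x^+=X_\tau$.

To count the queries, we need a deterministic estimate for perturbed descent paths.

**Lemma 5 (Perturbed descent paths).** *Let $Y_0,\dots,Y_M\in\mathcal X$ satisfy*
$$d^2(Y_{i+1},z)\le d^2(Y_i,z)+2h\big(f(z)-f(Y_i)\big)+2e_i\,d(Y_i,z)+\sigma_i\tag{7}$$
*for all $i<M$ and $z\in\mathcal X$, where $e_i,\sigma_i\ge0$, $\sum e_i\le W$ and $\sum\sigma_i\le W^2$. Put $u_i=\min_{l\le i}f(Y_l)$ and $B=d(Y_0,Y_M)+6W$. Then, for $0\le i\le k\le M$:*

(a) $d(Y_i,Y_k)\le6W+\sqrt{2h(k-i)(u_i-u_k)}$;

(b) $d(Y_i,Y_k)\le2B$;

(c) $2h(i+1)(u_i-u_M)\le B^2$.

*Proof.* Fix $z$ and indices $s\le k$. Put
$$Z=2h\sum_{l=s}^{k-1}\big(f(z)-f(Y_l)\big)_+,\qquad\rho=\max_{s\le l\le k}d(Y_l,z).$$
Summing (7) up to the maximizing index gives $\rho^2\le d^2(Y_s,z)+Z+2W\rho+W^2$. Hence
$$\rho\le d(Y_s,z)+\sqrt Z+3W.\tag{8}$$

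For (a), take $z=Y_s$, where $s\le i$ and $f(Y_s)=u_i$. Applying (8) on $[s,i]$ gives $d(Y_i,z)\le3W$. Applying it on $[s,k]$ gives $d(Y_k,z)\le3W+\sqrt{2h(k-i)(u_i-u_k)}$.

Next take a point $z$ of the path with $f(z)=u_M$. As just shown, $d(Y_M,z)\le3W$, so $d(Y_0,z)\le B-3W$. By (8) with $Z=0$, the whole path lies within distance $B$ of $z$. This proves (b). Summing (7) for the same $z$ gives
$$2h\sum_{l<M}\big(f(Y_l)-u_M\big)\le(B-3W)^2+2WB+W^2\le B^2,$$
since $B\ge6W$. All terms on the left are nonnegative, and those with $l\le i$ are at least $u_i-u_M$. This proves (c) for $i<M$, and the case $i=M$ is trivial. ∎

**Theorem 6 (Guarantee for the randomized flow).** *For every fixed $z\in\mathcal X$, the output of $\mathrm{Flow}(y,r)$ satisfies*
$$\mathbb E\,d^2(x^+,z)+2\lambda\big(\mathbb Ef(x^+)-f(z)\big)\le d^2(y,z)+\frac{r^2}4.\tag{9}$$
*The expected number of queries is at most*
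$$10^5p\Big(1+\frac{\mathbb E\,d^2(y,x^+)}{r^2}\Big).\tag{10}$$

*Proof.* Continue the iteration beyond $\tau$, so that the sequence $(X_i)$ is independent of $\tau$. A *segment* is a run of iterations from clock value $1$ through the next reset. Let $N$ be the number of segments that contain an index $i<\tau$.

**Size of the perturbations.** Write
$$v_i=-hG(X_i)+w_i,\qquad w_i=h\Big(1-\frac{\xi_i}{q_j}\Big)\big(G(X_i)-m_a(X_i)\big).$$
The conditional mean of $w_i$ given the past is zero. By step 1 and the growth condition on $\varphi$,
$$h\|G(X_i)-m_a(X_i)\|\le h\varphi(r)\sqrt{J/j}=\omega q_j.$$
Thus $\|w_i\|\le\omega q_j$ if $\xi_i=0$, and $\|w_i\|\le\omega$ if $\xi_i=1$.

A segment has at most $J$ iterations, and at most one of them has $\xi_i=1$. Also $\sum_{j\le J}q_j\le2$ and $\sqrt Jh\Lambda\le\omega$. On each segment we therefore have $\sum\|w_i\|\le3\omega$ and $(\sum\|v_i\|^2)^{1/2}\le4\omega$. With $W=4\sqrt\zeta\,\omega=r/12$, this gives
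$$\sum\|w_i\|\le W,\qquad\sum\zeta\|v_i\|^2\le W^2\qquad\text{on each segment.}\tag{11}$$

**Number of segments.** The segment lengths are independent, identically distributed, and independent of $\tau$. Since $q_j\le\frac12$ and $1-q\ge4^{-q}$ on $[0,\frac12]$, a segment has length $J$ with probability at least $1/16$.

Put $\nu=J/(J+1)$. Then $\nu^J\le\frac12$, so $\mathbb E\,\nu^{\text{length}}\le31/32$. Since $\mathbb P(\tau>i)=\nu^{i+1}$, we obtain $\mathbb P(N>s)\le(31/32)^s$ for all integers $s\ge0$. Consequently,
$$\mathbb EN\le32,\qquad\mathbb EN^2\le2048.\tag{12}$$

**Proof of (9).** By (2) and (6),
$$d^2(X_{i+1},z)\le d^2(X_i,z)+2h\big(f(z)-f(X_i)\big)-2\langle w_i,\operatorname{Log}_{X_i}z\rangle+\zeta\|v_i\|^2.\tag{13}$$
Take expectations, which removes the inner product. Then multiply by $\mathbb P(\tau>i)=J\,\mathbb P(\tau=i)$ and sum over $i$. Since $hJ=\lambda$,
$$\mathbb E\,d^2(x^+,z)-d^2(y,z)\le2\lambda\big(f(z)-\mathbb Ef(x^+)\big)+\mathbb E\sum_{i<\tau}\zeta\|v_i\|^2.$$
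By (11) and (12), the last term is at most $32W^2\le r^2/4$.

**Queries in one segment.** Let $Y_0,\dots,Y_M$ be the executed part of a segment, so that the iteration with clock $j$ starts at $Y_{j-1}$. Inequality (13) holds for every realization and every $z$. Hence Lemma 5 applies, with $B=d(Y_0,Y_M)+r/2$.

Fix an integer $l\ge0$ and put $\rho_l=2^{l/(2p)}r\ge12W$. Let $j_1<\dots<j_m$ be the clock values in $(2^{-l-1}J,\,2^{-l}J]$, other than $1$, at which step 1 makes a query. Suppose $m\ge1$.

Each of these query points is more than $\rho_l$ away from the preceding one. Lemma 5(b) therefore gives $\rho_l<2B$. By Lemma 5(a), the Cauchy–Schwarz inequality, the bound $j_m-j_1\le j_1$, and Lemma 5(c),
$$\begin{aligned}(m-1)\frac{\rho_l}2&\le\sum_{s<m}\sqrt{2h(j_{s+1}-j_s)(u_{j_s-1}-u_{j_{s+1}-1})}\\&\le\sqrt{2hj_1(u_{j_1-1}-u_M)}\le B.\end{aligned}$$
Thus $m\le1+2B/\rho_l\le4B/\rho_l$. We sum over $l$, using $1-2^{-1/(2p)}\ge1/(4p)$, and add the initial query and the possible correction. The segment makes at most $2+16pB/r$ queries.

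**Proof of (10).** Lemma 5 also applies to the whole path $X_0,\dots,X_\tau$, with $NW$ in place of $W$. Part (b) shows that every segment satisfies $d(Y_0,Y_M)\le2d(y,x^+)+Nr$. The total number of queries is therefore at most
$$N\Big(2+16p\Big(\frac{2d(y,x^+)}r+N+\frac12\Big)\Big)\le16p\,\frac{d^2(y,x^+)}{r^2}+42pN^2.$$
Taking expectations and using (12) proves (10). ∎

## 5 Global Convergence of the Accelerated Method

The outer method keeps an iterate $x_k$ and a trailing point $b_k$. It moves the trailing point toward $x_k$, reflects it through $x_k$, and starts the flow from the reflected point.

**Algorithm 2.** The inputs are $x_0\in\mathcal X$, a positive number $R\ge d(x_0,x^\star)$ and an integer $T\ge1$. Set $b_0=x_0$ and $t_0=1$. For $k\ge1$, define
$$t_k=1+\frac{k-1}{2\zeta(p+1)},\qquad A_k=t_k+2\zeta t_k(t_k-1)=t_k\,\frac{k+p}{p+1},\qquad r_k=\frac R{\sqrt{TA_k}}.$$
For $k=0,\dots,T-1$, with the convention $1/0=\infty$, compute
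$$\theta_k=\min\Big\{\frac{t_k-1}{2t_{k+1}-1},\ \frac1{\sqrt K\,d(x_k,b_k)}\Big\},\qquad\beta_k=\theta_k\operatorname{Log}_{x_k}b_k,$$
$$b_{k+1}=\mathcal E_{x_k}(\beta_k),\qquad y_k=\mathcal E_{x_k}(-\beta_k),\qquad x_{k+1}=\mathrm{Flow}(y_k,r_{k+1}).$$

**Theorem 7 (Oracle complexity under a lower curvature bound).** *Let $\mathcal X$ be a compact geodesically convex subset of a Riemannian manifold with sectional curvature at least $-K$. Let $f$ satisfy (6) and have a model oracle whose modulus $\varphi$ has order $p$. Then Algorithm 2 satisfies*
$$\mathbb Ef(x_T)-f^\star\le30(2p+2)^{p+1}\,\frac{\zeta R}{\sqrt T}\;\varphi\Big(\frac{\sqrt\zeta\,R}{T^{3/2}}\Big).\tag{14}$$
*Its expected number of queries is at most $cp^2T$, where $c$ is an absolute constant. Its expected number of step-map evaluations is at most $T\big(7+\Lambda^2/\varphi(RT^{-3/2})^2\big)$.*

*Proof.* Put $H=d^2(\cdot,x^\star)$, $\Delta_k=f(x_k)-f^\star$ and $\lambda_k=\lambda(r_k)$. Define
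$$V_k(t)=tH(x_k)-(t-1)H(b_k)+\zeta t(t-1)d^2(x_k,b_k).$$
For $t\ge1$, the triangle inequality gives
$$V_k(t)\ge\big(d(x_k,x^\star)-(t-1)d(x_k,b_k)\big)^2\ge0.$$

**One iteration.** Condition on the first $k$ iterations. We drop the index $k$, mark the index $k+1$ by a prime, and write $\delta=d(x,b)$. Since $d(y,x)\le\theta\delta$, inequality (9) with $z=x^\star$ and with $z=x$ gives
$$\mathbb EH(x')\le H(y)-2\lambda'\,\mathbb E\Delta'+\tfrac14r'^2,$$
$$\mathbb E\,d^2(x',x)\le\theta^2\delta^2-2\lambda'(\mathbb E\Delta'-\Delta)+\tfrac14r'^2.$$
Inequality (5) with $z=x'$ gives
$$d^2(x',b')\le2d^2(x',x)+2\theta^2\delta^2-\tfrac19d^2(y,x').$$
Substituting these three bounds into $V'(t')$ yields
$$\mathbb E\Big[V'(t')+2\lambda'A'\Delta'+\frac{\zeta t'(t'-1)}9d^2(y,x')\Big]\le\Xi+4\zeta\lambda't'(t'-1)\Delta+\frac{R^2}{4T},\tag{15}$$
where
$$\Xi=t'H(y)-(t'-1)H(b')+4\zeta t'(t'-1)\theta^2\delta^2.$$

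**The reflection does not increase the potential.** Put $s=2t'-1$ and $\tilde t=1+s\theta\le t$. Using first (4) and then (3), both with $z=x^\star$,
$$\begin{aligned}\Xi&\le(s+1)H(x)-sH(b')+\zeta s(s+1)\theta^2\delta^2\\&\le(1+s\theta)H(x)-s\theta H(b)+\zeta s\theta(1+s\theta)\delta^2=V(\tilde t).\end{aligned}$$
If $\tilde t<t$, then $K>0$ and $\theta\delta=1/\sqrt K$. In that case $(\tilde t-1)\delta\ge1/\sqrt K\ge D/\zeta$. For $u\ge\tilde t$, we then have
$$\frac{dV}{du}=H(x)-H(b)+\zeta(2u-1)\delta^2\ge-2D\delta+2\zeta(u-1)\delta^2\ge0.$$
Hence $\Xi\le V(t)$ in all cases.

**The weights telescope.** For $k=0$, the coefficient of $\Delta$ in (15) vanishes because $t_1=1$. For $k\ge1$, put $\chi=1+1/(k+p)$. Then $t'/t\le\chi$ and $A'/A\le\chi^2$. The growth condition on $\varphi$ gives
$$\lambda'/\lambda\le(r/r')^{p-1}\le\chi^{p-1}.$$
By Bernoulli's inequality, $\chi^{-p}\ge1-p/(k+p+1)\ge k/(k+p)$. Therefore
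$$4\zeta\lambda't'(t'-1)=2\lambda't'\frac k{p+1}\le2\lambda t\,\chi^p\frac k{p+1}\le2\lambda A.$$
We now sum (15), using $V_0(t_0)\le R^2$ and $V_T(t_T)\ge0$:
$$2\lambda_TA_T\,\mathbb E\Delta_T+\frac19\sum_{k=1}^T\zeta t_k(t_k-1)\,\mathbb E\,d^2(y_{k-1},x_k)\le\frac54R^2.\tag{16}$$

**The error.** Since $R^2/A_T=Tr_T^2$, inequality (16) gives
$$\mathbb E\Delta_T\le30\sqrt\zeta\,T\,r_T\,\varphi(r_T).$$
We have $A_T\ge T^2/(\zeta(2p+2)^2)$, so $r_T\le(2p+2)\sqrt\zeta RT^{-3/2}$. The growth condition on $\varphi$ now proves (14).

**The costs.** For $k\ge2$,
$$\zeta t_k(t_k-1)=A_k\frac{k-1}{2(k+p)}\ge\frac{A_k}{2(p+2)}.$$
For $k=1$, we have $A_1=1$ and $y_0=x_0$, and (9) gives $\mathbb E\,d^2(y_0,x_1)\le2R^2+2\,\mathbb EH(x_1)\le5R^2$. Together with (16), these bounds yield
$$\sum_{k=1}^T\frac{\mathbb E\,d^2(y_{k-1},x_k)}{r_k^2}=\frac T{R^2}\sum_{k=1}^TA_k\,\mathbb E\,d^2(y_{k-1},x_k)\le\big(5+23(p+2)\big)T.$$
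Summing (10) gives the bound on the queries.

Finally, $A_k\le T^2$, so $r_k\ge RT^{-3/2}$. Each outer iteration uses $2+\mathbb E\tau=2+J$ step-map evaluations on average, which gives the last assertion. ∎

### 5.1 Comparison with the Euclidean and AI geometries

Suppose that $K=0$. Up to constants depending only on $p$, Theorem 7 gives the following errors after $O_p(T)$ expected queries.

| Information per query | Modulus $\varphi(r)$ | Expected error |
|---|---|---|
| Gradient and $L$-Lipschitz Hessian | $Lr^2/2$ | $LR^3/T^{7/2}$ |
| The same, with Hessian error at most $\eta$ | $\eta r+Lr^2/2$ | $\eta R^2/T^2+LR^3/T^{7/2}$ |
| Derivatives up to order $p$, as in Proposition 4 | $O_p(Lr^p)$ | $LR^{p+1}/T^{(3p+1)/2}$ |

With $\varepsilon_T=RT^{-1/2}\varphi(RT^{-3/2})$, the expected number of step-map evaluations is at most $7T+(\Lambda R/\varepsilon_T)^2$. Thus the queries are accelerated, while the oracle-free work is that of a subgradient method, as in gradient sliding [25].

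The exponent in the last row cannot be improved. Put $Q=LR^{p+1}/\varepsilon$. Garg, Kothari, Netrapalli and Sherif [11] consider convex functions with $L$-Lipschitz $p$-th derivative, minimized over a Euclidean ball of radius $R$ in sufficiently high dimension. For large $Q$, every randomized method that finds an $\varepsilon$-minimizer with probability $2/3$ needs $\Omega_p(Q^{2/(3p+1)}/\log Q)$ queries of order $p$ in the worst case. By Markov's inequality, Algorithm 2 succeeds with this probability within $O_p(Q^{2/(3p+1)})$ queries.

For model oracles, the same lower bound holds inside every AP geometry with $\alpha\ne0$ and large $n$. Indeed, the map $u\mapsto\operatorname{diag}\big((|\alpha|u_i)^{1/\alpha}\big)$ embeds the positive orthant of $\mathbb R^n$ isometrically, so its balls are admissible sets $\mathcal X$.

The AI geometry has negative sectional curvatures. There Theorem 7 gives the same exponent, with the number of queries multiplied by $\zeta^{(p+2)/(3p+1)}$. We do not claim that this power is sharp. Some penalty for negative curvature is unavoidable already for first-order methods [30].

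### 5.2 Quadratic growth

Restarting Algorithm 2 gives a global guarantee with a superlinear final phase.

**Corollary 8 (Global superlinear convergence).** *In Theorem 7, let $K=0$ and $\varphi(r)=Lr^p$ with $p>1$. Suppose that $f(x)-f^\star\ge\frac\mu2d^2(x,x^\star)$ on $\mathcal X$, for a known $\mu>0$. With probability at least $2/3$, a restarted form of Algorithm 2 finds $x$ with $d(x,x^\star)\le\varepsilon$ within*
$$O_p\Big(1+\Big(\frac{LR^{p-1}}\mu\Big)^{2/(3p+1)}+\log\log\Big(e+\frac\mu{L\varepsilon^{p-1}}\Big)\Big)$$
*queries.*

*Proof.* Put $\gamma=(3p+1)/2$ and $R_0=R$. Define
$$Q_j=LR_j^{p-1}/\mu,\qquad R_{j+1}=\tfrac12\min\{1,Q_j\}^{1/4}R_j.$$
Stage $j$ runs Algorithm 2 from the preceding output with radius $R_j$ and with
$$T_j=\big\lceil(C\sqrt{Q_0Q_j})^{1/\gamma}\big\rceil\ \text{ if }Q_j>1,\qquad T_j=\lceil C^{1/\gamma}\rceil\ \text{ otherwise},$$
where $C\ge1$ is chosen below. We stop when $R_j\le\varepsilon$.

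Suppose stage $j$ starts within $R_j$ of $x^\star$. By (14), its output satisfies $\mathbb E\,d^2(\cdot,x^\star)\le c_pR_j^2Q_jT_j^{-\gamma}$. By Markov's inequality, it fails to end within $R_{j+1}$ with probability at most $(4c_p/C)\sqrt{Q_j/Q_0}$ if $Q_j>1$, and at most $(4c_p/C)\sqrt{Q_j}$ otherwise. Since $Q_{j+1}\le2^{1-p}Q_j$, these probabilities sum to at most $1/6$ for a suitable $C=C(p)$.

The stages with $Q_j>1$ have $\sum T_j=O_p(Q_0^{1/\gamma})$. In the remaining stages, $Q_{j+1}=2^{1-p}Q_j^{(p+3)/4}$. Their number is therefore $O_p\big(1+\log\log(e+\mu/(L\varepsilon^{p-1}))\big)$.

By Theorem 7, the expected number of queries made up to and including the first failed stage is $O_p(\sum T_j)$. With probability at least $5/6$, this number is at most six times its mean. A union bound completes the proof. ∎

## 6 Implications for Optimization under the AP Metric

We now combine Theorem 7 with the Procrustes lift. The resulting models need neither parallel transport nor derivatives of the metric.

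**Theorem 9 (Higher-order complexity under the AP metric).** *Let $\alpha\ne0$, let $p\ge1$ be an integer, and let $\mathcal X\subset\mathrm{Sym}_{++}(n)$ be compact and geodesically convex under $g^{(\alpha)}$. Let $f=f_0+\psi$, where:*

- *$f_0$ is $C^{p+1}$ near $\mathcal X$ and geodesically convex on $\mathcal X$;*
- *$\|\mathrm D^{p+1}(f_0\circ\pi_\alpha)\|\le L$ on $\pi_\alpha^{-1}(\mathcal X)$;*
- *$\psi$ is a known function satisfying (6), possibly zero.*

*Let $P^\star$ minimize $f$ on $\mathcal X$, and let $d^{(\alpha)}(P_0,P^\star)\le R$ for a given $P_0\in\mathcal X$. Then Algorithm 2 reaches expected error $\varepsilon$ with an expected number*
$$O_p\big(1+(LR^{p+1}/\varepsilon)^{2/(3p+1)}\big)$$
*of evaluations of the derivatives of $f_0$ up to order $p$. The constant is independent of $n$, $\alpha$, $\mathcal X$ and the condition number $\kappa(P^\star)$.*

*Suppose in addition that $\alpha=1$, $p=2$, and $f(P)-f(P^\star)\ge\frac\mu2\|P-P^\star\|_F^2$ on $\mathcal X$. Then any $R\ge\|P_0-P^\star\|_F$ may be used. With probability at least $2/3$, the restarted method reaches $\|P-P^\star\|_F\le\varepsilon$ within*
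$$O\Big(1+(LR/\mu)^{2/7}+\log\log\big(e+\mu/(L\varepsilon)\big)\Big)$$
*evaluations.*

*Proof.* The first assertion follows from Proposition 4(3) and Theorem 7 with $\zeta=1$.

For $\alpha=1$, the eigenvalues of the metric operator lie in $[\frac12,1]$ by [4, Section 4]. Comparing lengths of curves gives
$$d^{(1)}(P,Q)\le\|P-Q\|_F\le\sqrt2\,d^{(1)}(P,Q).$$
The second assertion now follows from Corollary 8 with accuracy $\varepsilon/\sqrt2$. ∎

### 6.1 Example: a quadratic objective with a barrier

On the spectral interval of Proposition 3, consider
$$f_0(P)=\sum_{i=1}^m\operatorname{tr}\big((B_iP^{2\alpha}B_i^\top)^2\big),\qquad\psi(P)=-\log\det P^{2\alpha}.$$
The lift of $f_0$ is $\alpha^4\sum_i\|B_iU\|_4^4$, where $\|\cdot\|_4$ is the Schatten norm. It is convex, and geodesics lift to segments, so $f_0$ is geodesically convex. Along a geodesic, $\psi$ equals $-2\log\det(I+sY)$ plus a constant, so it is geodesically convex as well.

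The third derivative of each lifted summand is a sum of 24 traces. Each contains one factor $U$, and $\|U\|_{\rm op}\le\sqrt{s_+}/|\alpha|$. For $p=2$, we may therefore take
$$L=24|\alpha|^3\sqrt{s_+}\sum_i\|B_i\|_{\rm op}^4,\qquad R=2\sqrt{ns_+}/|\alpha|.$$
Neither quantity involves $s_-$. The query bound is thus uniform as $s_-\to0$, although the curvature on $\mathcal X$ and the admissible condition numbers both diverge for $n\ge2$. Only the bound on the oracle-free work depends on $s_-$, through $\Lambda$.

## 7 Conclusion

For geodesically convex problems on compact geodesically convex sets, nonnegative curvature is enough for a randomized method to attain the Euclidean oracle rates at every order of smoothness. The absence of a curvature penalty, observed in [4] for steepest descent under the AP metrics, therefore extends to global higher-order optimization.

The method needs the problem constants as inputs, and its oracle-free work is not accelerated. We leave open whether that work can be reduced, and whether a deterministic method of order $p\ge2$ can attain the same query bound without an upper curvature bound.

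## Appendix A. Proof of Proposition 1

With the restricted distance, $\mathcal X$ is a compact geodesic space of finite dimension. It satisfies the comparison condition for curvature at least $-K$ locally, because $\mathcal M$ does. By the globalization theorem [31], it is an Alexandrov space with curvature at least $-K$.

Angles between geodesics in $\mathcal X$ are the Riemannian angles. Hence the tangent cone $C_x$ of $\mathcal X$ at $x$ is the closure of $\{s\operatorname{Log}_xz:s\ge0,\ z\in\mathcal X\}$, with the Euclidean distance of $T_x\mathcal M$. Tangent cones of finite-dimensional Alexandrov spaces are geodesic spaces [31], so $C_x$ is convex.

A convex cone with apex $0$ is also convex for $d_K$, as the Klein model shows when $K>0$. The nearest-point projection $\Pi_x$ onto $C_x$ for the distance $d_K$ is therefore $1$-Lipschitz.

We use the following theorem [32, Sections 3.1–3.2]. In a finite-dimensional Alexandrov space with curvature at least $-K$, the gradient exponential map $\operatorname{gexp}_x:(C_x,d_K)\to\mathcal X$ is $1$-Lipschitz. It sends the initial velocity of each minimizing geodesic from $x$ to the endpoint of that geodesic.

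The composition $\mathcal E_x=\operatorname{gexp}_x\circ\,\Pi_x$ is thus $1$-Lipschitz for $d_K$ and sends $\operatorname{Log}_xz$ to $z$. This proves (1). ∎

## Appendix B. Proof of Proposition 3

We first show that
$$d_{\rm BW}(\operatorname{clip}S,Z)\le d_{\rm BW}(S,Z)\qquad\text{for }S\succeq0,\quad s_-I\preceq Z\preceq s_+I.\tag{17}$$
By continuity, assume $S\succ0$. The Euclidean gradient of $d^2_{\rm BW}(\cdot,Z)$ at $S$ is $I-\Theta(S)$, where $\Theta(S)=S^{-1/2}(S^{1/2}ZS^{1/2})^{1/2}S^{-1/2}$ [3]. Operator monotonicity of the square root gives
$$\sqrt{s_-}\,S^{-1/2}\preceq\Theta(S)\preceq\sqrt{s_+}\,S^{-1/2}.$$

Write $S=\sum s_ie_ie_i^\top$ and $\operatorname{clip}S=\sum\hat s_ie_ie_i^\top$ in an orthonormal eigenbasis. Along $S_t=(1-t)S+t\operatorname{clip}S$,
$$\frac d{dt}d^2_{\rm BW}(S_t,Z)=\sum_i(\hat s_i-s_i)\big(1-e_i^\top\Theta(S_t)e_i\big).$$
If $s_i<s_-$, the corresponding eigenvalue of $S_t$ is at most $s_-$, so $e_i^\top\Theta(S_t)e_i\ge1$. If $s_i>s_+$, then likewise $e_i^\top\Theta(S_t)e_i\le1$. Every term is nonpositive, which proves (17).

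Now take a point on the minimizing geodesic between two points of $\mathcal X$. By (17), clipping its $2\alpha$-th power does not increase its distance to either endpoint. The clipped point therefore lies on a minimizing geodesic, at the same parameter. By uniqueness it equals the original point, so $\mathcal X$ is geodesically convex.

Finally, let $P,Q\in\mathcal X$, with $U,U'$ as in Section 2.2. The horizontal lifts of $X$ and $\operatorname{Log}_PQ$ are $Y_XU$ and $U'-U$. Since $d_{\rm BW}$ is the smallest Frobenius distance between factors,
$$\|X-\operatorname{Log}_PQ\|=\|(I+Y_X)U-U'\|_F\ge|\alpha|^{-1}d_{\rm BW}\big((I+Y_X)P^{2\alpha}(I+Y_X),\,Q^{2\alpha}\big).$$
By (17), the right side is at least $d^{(\alpha)}(\mathcal E_P(X),Q)$. This is (1). ∎

## References

1. H. Q. Minh. Alpha Procrustes metrics between positive definite operators. *Linear Algebra Appl.* 636, 2022.
2. A. Takatsu. Wasserstein geometry of Gaussian measures. *Osaka J. Math.* 48, 2011.
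3. R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37, 2019.
4. D. Zhou, K. Yano, M. Sugiyama. Riemannian optimization over symmetric positive definite matrices with the Alpha-Procrustes geometry. arXiv:2605.00396, 2026.
5. H. Zhang, S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.
6. R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 2013.
7. A. Gasnikov et al. Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives. *COLT*, 2019.
8. D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.
9. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.
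10. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178, 2019.
11. A. Garg, R. Kothari, P. Netrapalli, S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*, 2021.
12. H. Zhang, S. Sra. An estimate sequence for geodesically convex optimization. *COLT*, 2018.
13. J. Kim, I. Yang. Accelerated gradient methods for geodesically convex optimization: tractable algorithms and convergence analysis. *ICML*, 2022.
14. D. Martínez-Rubio, S. Pokutta. Accelerated Riemannian optimization: handling constraints with a prox to bound geometric penalties. *COLT*, 2023.
15. D. Zhou. Region-preserving accelerated gradient methods for geodesically convex optimization. arXiv:2610.41331, 2026.
16. F. Alimisis, A. Orvieto, G. Bécigneul, A. Lucchi. A continuous-time perspective for modeling acceleration in Riemannian optimization. *AISTATS*, 2020.
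17. J. Park, A. Roy, J. W. Siegel, A. Bhattacharya. Acceleration via silver step-size on Riemannian manifolds with applications to Wasserstein space. arXiv:2506.06160, 2025.
18. J. Tang, Q. Li, W. Gangbo. Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008, 2026.
19. K. Ushiyama, Y. Feng, K. Fujii, Y. Fujimoto, N. Isobe. Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524, 2026.
20. J. Nylöf, S. Nietert, J. Pallage, G. Ferrari-Trecate, D. Kuhn, J. Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468, 2026.
21. N. Agarwal, N. Boumal, B. Bullins, C. Cartis. Adaptive regularization with cubics on manifolds. *Math. Program.* 188, 2021.
22. D. H. Gutman, G. Lobo. An invitation to higher-order Riemannian optimization: optimal and implementable methods. arXiv:2601.22126, 2026.
23. A. Han. The blessing and curse of curvature in higher-order optimization: horospherical versus geodesic convexity. arXiv:2608.06719, 2026.
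24. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
25. G. Lan. Gradient sliding for composite optimization. *Math. Program.* 159, 2016.
26. L. Lei, M. I. Jordan. Less than a single pass: stochastically controlled stochastic gradient. *AISTATS*, 2017.
27. F. Alvarez, H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* 9, 2001.
28. J. Altschuler, S. Chewi, P. Gerber, A. Stromme. Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent. *NeurIPS*, 2021.
29. A. Afham. Projected Riemannian gradient descent for the Bures–Wasserstein barycenter: dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.
30. C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
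31. Yu. Burago, M. Gromov, G. Perelman. A. D. Alexandrov spaces with curvature bounded below. *Russian Math. Surveys* 47, 1992.
32. A. Petrunin. Semiconcave functions in Alexandrov's geometry. *Surveys in Differential Geometry* XI, 2007.
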